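\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\PA}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\title{\textbf{The limits of universality for random polytopes generated by convex measures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the probability mass left outside the convex hull of $n$ i.i.d.\ points in $\R^d$, $d\geq 2$, whose density is $\phi^{-(d+\alpha)}$ for some convex function $\phi$. For $0<\alpha\leq 1$, we find the worst case up to factors depending on $d$ only, by proving an exponential deviation inequality and constructing examples that match it. The rate is $\alpha^{-1/(d+1)}n^{-2/(d+1)}$ when $\alpha\geq n^{-2/(d+2)}$. For smaller $\alpha$, the exponent changes to $2/(d+2)$ and the dependence on $\alpha$ becomes logarithmic. For $\alpha=0$, the convergence can be arbitrarily slow. For $\alpha\geq1$, which covers all log-concave densities, the missing mass of $n+1$ points is stochastically smaller than that of $n$ uniform points in a ball, and this comparison fails for every $\alpha<1$.
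\end{abstract}

\section{Introduction}

How much of a distribution is missed by the convex hull of a sample of size $n$? For the uniform distribution on a convex body $K\subseteq\R^d$, this question goes back to R\'enyi and Sulanke \cite{RS}. The missing mass $M_n$ is then the proportion of $K$ that lies outside the hull. Its expectation is governed by the wet part of $K$, and is of order $n^{-2/(d+1)}$ for smooth bodies \cite{BL}. It is largest for ellipsoids, in expectation \cite{Groemer} and also in distribution \cite{GT,PP}. Concentration inequalities with constants depending on $K$ are due to Vu \cite{Vu}. Brunel \cite{Brunel13} used the entropy bound of Bronshtein \cite{Bronshtein} to obtain an inequality which is universal, in that its constants depend on the dimension alone. In the form given in \cite{Brunel17}, it reads
\begin{equation}\label{Brunel}
\sup_K\PP_K\left[n\left(M_n-Cn^{-2/(d+1)}\right)>x\right]\leq C'e^{-cx},\quad \forall x>0.
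\end{equation}
Nothing of the kind holds for arbitrary distributions, see \cite{Devroye,BFGHR}, but uniformity is not essential. Bounded densities on the unit ball are treated in \cite{Brunel17}, with constants that depend on the bound. Recently, Pafis \cite{Pafis1,Pafis2} proved that $\E[M_n^q]^{1/q}\leq C(q/n)^{2/(d+1)}$ for all $q\geq1$ and all log-concave distributions, with an unspecified $C$ depending on $d$. In high dimension, Giannopoulos and Tziotziou \cite{GTz} showed that $\exp(Cd\ln d)$ points, with $C$ an absolute constant, capture most of the mass of any log-concave distribution.

Inequality \eqref{Brunel} assumes convexity and nothing else. The natural scale on which to test how far it extends is therefore Borell's hierarchy of convex measures \cite{Borell}. It consists of affine invariant classes $\PA_\alpha$, $\alpha\geq0$, which contain the log-concave distributions and grow as $\alpha$ decreases. We locate the limits of \eqref{Brunel} on this scale. Theorem \ref{Main} gives the order of the worst missing mass over $\PA_\alpha$, for all $n$ and all $\alpha\in(0,1]$. It shows that \eqref{Brunel} holds on each of these classes, that the constant $C$ must grow like $\alpha^{-1/(d+1)}$, and that a second exponent, $2/(d+2)$, takes over when $\alpha<n^{-2/(d+2)}$. Theorem \ref{Failure} shows that no rate survives at $\alpha=0$. Theorem \ref{Ball} shows that the ball remains the worst case, up to one additional sample point, if and only if $\alpha\geq1$. For log-concave distributions, this sharpens the results quoted above: the asymptotic constant, and the number of points needed in high dimension, are those of the ball.

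\section{Statement of the problem and notation}

Throughout, $d\geq2$. We write $|\cdot|$ for the Lebesgue measure of a set, $\|\cdot\|$ for the Euclidean norm, $B_d$ for the unit ball, $\beta_d$ for its volume, and $\mu_A$ for the uniform distribution on a set $A$. The letters $c$ and $C$ stand for positive constants which depend on $d$ only and may change from line to line.

For $\alpha\geq0$, let $\PA_\alpha$ be the class of probability measures on $\R^d$ with a density
$$f=\phi^{-(d+\alpha)},\qquad \phi:\R^d\to(0,\infty]\ \text{ convex}.$$
By \cite{Borell}, these are the absolutely continuous $s$-concave probability measures with $s=-1/\alpha$, and $\PA_0$ is the class of all absolutely continuous convex probability measures. One has $\PA_{\alpha'}\subseteq\PA_\alpha$ for $\alpha\leq\alpha'$, and log-concave densities belong to every class. The Student distribution with $\alpha$ degrees of freedom, conditioned on any convex set of positive volume, belongs to $\PA_\alpha$.

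Let $X_1,\ldots,X_n$ be i.i.d.\ with law $\mu$, and let $\hat K_n$ be their convex hull. The missing mass is
$$M_n=1-\mu(\hat K_n).$$
We write $\PP_\mu$ and $\E_\mu$ for the probability and the expectation, and $\PP_K$ and $\E_K$ when $\mu=\mu_K$. Our problem is to find the worst behavior of $M_n$ over $\mu\in\PA_\alpha$. The answer is expressed by the following rate. For $n\geq1$ and $0<\alpha\leq1$, set $\alpha_n=n^{-2/(d+2)}$ and
\begin{equation*}
r_n(\alpha)=
\begin{cases}
\alpha^{-1/(d+1)}\,n^{-2/(d+1)} & \text{if }\alpha\geq\alpha_n,\\[2mm]
\min\left\{1,\left(\dfrac{\ln(e\alpha_n/\alpha)}{n}\right)^{2/(d+2)}\right\} & \text{if }\alpha<\alpha_n.
\end{cases}
\end{equation*}
Both expressions equal $n^{-2/(d+2)}$ at $\alpha=\alpha_n$.

\section{Optimal deviation inequality for convex measures}

\begin{theorem}\label{Main}
There are positive constants $c_1$ and $C_1$, depending on $d$ only, such that for all $n\geq1$ and all $\alpha\in(0,1]$,
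\begin{equation}\label{Upper}
\sup_{\mu\in\PA_\alpha}\PP_\mu\left[n\big(M_n-C_1r_n(\alpha)\big)>x\right]\leq e^{-x},\quad\forall x>0,
\end{equation}
and
\begin{equation}\label{Lower}
\sup_{\mu\in\PA_\alpha}\PP_\mu\left[M_n\geq c_1r_n(\alpha)\right]\geq\frac12.
\end{equation}
\end{theorem}

The right side of \eqref{Upper} cannot be replaced by $Ce^{-\theta x}$ with $\theta>1$, even for a single measure. Indeed, a half space of mass $\varepsilon$ is missed with probability $(1-\varepsilon)^n$, and letting $n\to\infty$ gives $\theta\varepsilon\leq-\ln(1-\varepsilon)$ for all $\varepsilon\in(0,1)$. In particular $c\leq1$ in \eqref{Brunel}. The value $c=1/\beta_d$ printed in \cite{Brunel13} is thus too large when $d\geq13$; in \cite{Brunel17} this constant is left unspecified.

Since $r_n(\alpha)\geq1/n$, integrating \eqref{Upper} and using \eqref{Lower} gives the order of every moment.

\begin{corollary}\label{Moments}
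For each $q>0$, there are positive constants $a_q$ and $A_q$, depending on $d$ and $q$ only, such that for all $n\geq1$ and $\alpha\in(0,1]$,
$$a_q\,r_n(\alpha)^q\leq\sup_{\mu\in\PA_\alpha}\E_\mu[M_n^q]\leq A_q\,r_n(\alpha)^q.$$
\end{corollary}

For instance, if $\alpha=n^{-\gamma}$ with a fixed $\gamma>2/(d+2)$, the worst expected missing mass is of order $(\ln n/n)^{2/(d+2)}$. It tends to zero if and only if $\ln(1/\alpha)=o(n)$. By Efron's identity \cite{Efron}, $\hat K_{n+1}$ has $(n+1)\E_\mu[M_n]$ vertices on average, so the largest expected number of vertices over $\PA_\alpha$ is of order $nr_n(\alpha)$.

The proof of \eqref{Upper} rests on three lemmas. A measure in $\PA_\alpha$ may spread its mass over many scales, so the single affine normalization used in \cite{Brunel13} is not enough. We need a measure of complexity which can be added over scales. Let $\mathcal C_k\subseteq(\R^d)^k$ be the set of $k$-tuples in convex position, i.e., such that no point lies in the convex hull of the others. For a finite measure $\nu$ on $\R^d$, set
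$$\Phi(\nu)=\ln\Big(1+\sum_{k\geq1}\frac{\nu^{\otimes k}(\mathcal C_k)}{k!}\Big).$$
The last part of the first lemma is the sample compression argument of Littlestone and Warmuth \cite{LW}.

\begin{lemma}\label{Count}
The functional $\Phi$ has the following properties.
\begin{enumerate}[(i)]
\item It is nondecreasing and countably subadditive, and $\Phi(\nu)\leq\nu(\R^d)$.
\item It is invariant under invertible affine maps. For measures carried by $\{x_1>0\}$, it is also invariant under $\Pi(x)=(1,x_2,\ldots,x_d)/x_1$.
\item For every probability measure $\mu$ and all $x>0$, $\PP_\mu[nM_n>\Phi(en\mu)+x]\leq e^{-x}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convex position passes to subsets, so
$$(\nu+\nu')^{\otimes k}(\mathcal C_k)\leq\sum_{j=0}^k\binom kj\nu^{\otimes j}(\mathcal C_j)\,\nu'^{\otimes(k-j)}(\mathcal C_{k-j}),$$
where a factor of order $0$ equals $1$. Hence $\Phi(\nu+\nu')\leq\Phi(\nu)+\Phi(\nu')$, and monotone convergence extends this to countable sums. The rest of (i) is clear. The maps in (ii) preserve convex position; note that $\Pi$ is an involution of $\{x_1>0\}$ which sends segments to segments.

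Let $0<\varepsilon<1$. If $M_n>\varepsilon$, then some $k$ sample points are in convex position, their hull has mass less than $1-\varepsilon$, and it contains the $n-k$ other points. Therefore
$$\PP_\mu[M_n>\varepsilon]\leq\sum_{k=1}^n\binom nk\mu^{\otimes k}(\mathcal C_k)e^{-\varepsilon(n-k)}\leq\exp\big(\Phi(en\mu)-n\varepsilon\big).$$
The left side vanishes for $\varepsilon\geq1$, and (iii) follows.
\end{proof}

The second lemma is one-dimensional, and it is the source of the two regimes. A bracket is the set of functions lying between two Borel functions $\underline g\leq\overline g$. Its width is $\overline g-\underline g$, and its size for a given measure is the integral of its width. We use two known facts, valid for all $\varepsilon>0$.
\begin{enumerate}[(a)]
\item For any probability measure on $\R$, the monotone functions from $\R$ to $[0,1]$ are covered by $\exp(C/\varepsilon)$ brackets of size at most $\varepsilon$ \cite[Theorem 2.7.5]{VW}.
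\item For the Lebesgue measure, the convex functions from $[0,1]$ to $[0,1]$ are covered by $\exp(C/\sqrt\varepsilon)$ brackets of size at most $\varepsilon$. This follows from \cite{Bronshtein}; see also \cite{DW}.
\end{enumerate}
For an integer $m\geq1$, let $\rho_m$ be the probability measure $d\tau/(m\tau\ln2)$ on $J_m=[2^{-m},1]$.

\begin{lemma}\label{OneDim}
Let $I\subseteq J_m$ be a closed interval of positive length and $0<h\leq1$. The continuous convex functions from $I$ to $[-d^2,d^2]$ are covered by $\exp\big(C\min\{1/h,\sqrt{m/h}\}\big)$ brackets of size at most $h$ for $\rho_m$.
\end{lemma}

\begin{proof}
Such a function $g$ is the sum of two monotone functions bounded by $2d^2$. So (a) settles the case $h\geq1/m$, where the minimum is $1/h$.

Let $h<1/m$. The powers of $2$ cut $I$ into at most $m$ consecutive closed intervals $I_j$. Put $a_j=\lfloor m\min_{I_j}g\rfloor$ and $b_j=\lfloor m\max_{I_j}g\rfloor+1$. The total variation of $g$ is at most $4d^2$, so $\sum_j(b_j-a_j)\leq Cm$. Consecutive intervals $[a_j,b_j]$ intersect, so we also have $|a_1|+\sum_j|a_{j+1}-a_j|\leq Cm$. The list $(a_j,b_j)_j$ is thus encoded by an integer vector with at most $2m$ entries and $\ell^1$ norm at most $Cm$. There are at most $e^{Cm}$ such lists.

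Fix the list. By (b) and scaling, the restrictions of $g$ to $I_j$ are covered by $\exp\big(C\sqrt{(b_j-a_j)/(mh)}\big)$ brackets of Lebesgue size at most $h|I_j|/2$. The density of $\rho_m$ on $I_j$ is at most $2/(m|I_j|)$. Gluing one bracket for each $j$ therefore gives a bracket of size at most $h$ for $\rho_m$. By the Cauchy--Schwarz inequality, the logarithm of the total number of brackets is at most $Cm+C\sqrt{m/h}$, and $m\leq\sqrt{m/h}$.
\end{proof}

The third lemma treats a measure spread evenly over $m$ scales. For $m=1$, it amounts to B\'ar\'any's upper bound on the probability of convex position \cite{Barany}.

\begin{lemma}\label{Scales}
Let $Q=[-1,1]^d$ and $\sigma_m=\frac1m\sum_{j=0}^{m-1}\mu_{2^jQ}$. For all $N>0$,
$$\Phi(N\sigma_m)\leq C\,G(N,m),\quad\text{where }\ G(N,m)=\min\left\{N^{\frac d{d+2}},\ m^{\frac1{d+1}}N^{\frac{d-1}{d+1}}\right\}.$$
\end{lemma}

\begin{proof}
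The density of $\sigma_m$ is at most $m^{-1}\max(1,\|x\|_\infty)^{-d}$, and it vanishes outside $2^mQ$. Let $D=\{x:1\leq x_1\leq2^m,\ \|x\|_\infty=x_1\}$. The set $2^mQ\setminus Q$ is covered by $2d$ isometric copies of $D$, and $Q$ is covered by $2^d$ translates of $[1,2]\times[0,1]^{d-1}\subseteq D$. Hence $\sigma_m$ is dominated by a sum of at most $C$ isometric copies of $m^{-1}x_1^{-d}\one_D\,dx$. The image of this measure under $\Pi$ is $(\ln2)\,\nu$, where $\nu$ is the product of $\rho_m$ and the Lebesgue measure on $\Omega=J_m\times[-1,1]^{d-1}$. By Lemma \ref{Count}, it suffices to bound $\Phi(N\nu)$.

For $0<h\leq1$, let $H(h)=h^{-(d-2)/2}\min\{1/h,\sqrt{m/h}\}$. We claim that there is a family of at most $e^{CH(h)}$ Borel sets, each of $\nu$-measure at most $Ch$, such that every finite set $S\subseteq\Omega$ in convex position lies in one of them.

\emph{Reduction to a graph.} Call $\tau$ the first coordinate. Each point of $S$ minimizes over $S$ every linear form in some nonempty open set. It therefore minimizes a form which does not depend on $\tau$ alone. Classify the points by the index and the sign of the coefficient of largest modulus among the last $d-1$ coefficients of this form. There are $2(d-1)$ classes. By taking unions, it is enough to prove the claim for one nonempty class $S'$.

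After a signed permutation of the last $d-1$ coordinates, write points as $(\tau,y,z)$, with $y\in\R^{d'}$ and $d'=d-2$. For each $p\in S'$ there is an affine function $l_p(\tau,y)$, with slopes in $[-1,1]$ in the coordinates of $y$, such that $z\geq l_p(\tau,y)$ on $S'$, with equality at $p$. So $S'$ lies on the graph of the convex function $u=\max(-1,\max_p l_p)$, which is $1$-Lipschitz in each coordinate of $y$. Let $\tau_-$ and $\tau_+$ be the extreme values of $\tau$ on $S'$. Then $u(\tau_\pm,0)\leq1+d'$, and by convexity
$$|u|\leq1+d'+dd'\leq d^2\quad\text{on }[\tau_-,\tau_+]\times[-d,d]^{d'}.$$

\emph{Encoding.} Cut $J_m$ into $\lceil1/h\rceil$ closed intervals of equal $\rho_m$-measure. Record one that contains $\tau_-$ and one that contains $\tau_+$. The part of $\Omega$ above these two intervals has $\nu$-measure at most $Ch$. Let $I$ be the union of the intervals lying strictly between them. It remains to cover the graph of $u$ above $I$, when $I$ is not empty. Let $\delta=\sqrt h$. For each $v\in\delta\Z^{d'}\cap[-d,d]^{d'}$, record a bracket of Lemma \ref{OneDim} which contains $u(\cdot,v)$ on $I$. Since $\ln\lceil1/h\rceil\leq Ch^{-1/2}\leq CH(h)$, there are at most $e^{CH(h)}$ possible records. If $d=2$, there is no variable $y$, and the claim is proved.

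\emph{Interpolation.} Let $d\geq3$. Write $y\in[-1,1]^{d'}$ as $v+w$, with $v\in\Gamma=\delta\Z^{d'}\cap[-2,2]^{d'}$ and $w\in[-\delta/2,\delta/2)^{d'}$. Put $\zeta=d'\delta$ and $\lambda_i=|w_i|/\zeta$, so that $\sum_i\lambda_i\leq1/2$, and let $\epsilon_i$ be the sign of $w_i$. We fix $\tau$ and omit it from the notation. Convexity gives
\begin{align*}
u(y)&\leq u^+(y):=u(v)+\sum_i\lambda_i\big(u(v+\epsilon_i\zeta e_i)-u(v)\big),\\
u(y)\geq2u(v)-u(v-w)&\geq u^-(y):=u(v)-\sum_i\lambda_i\big(u(v-\epsilon_i\zeta e_i)-u(v)\big),
\end{align*}
where $(e_i)$ is the canonical basis. Thus $u^+(y)-u^-(y)\leq\sum_i\Delta_i(v)$, where
$$\Delta_i(v)=u(v+\zeta e_i)-2u(v)+u(v-\zeta e_i)\geq0.$$
A line of $\Gamma$ in the direction $e_i$ splits into at most $d'$ progressions of step $\zeta$. On each of them the sum of $\Delta_i$ telescopes, and it is at most $2\zeta$ by the Lipschitz property. There are at most $C\delta^{1-d'}$ such lines, so
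\begin{equation}\label{Gap}
\int_{[-1,1]^{d'}}(u^+-u^-)\,dy\leq\delta^{d'}\sum_i\sum_{v\in\Gamma}\Delta_i(v)\leq C\delta^2=Ch.
\end{equation}
The numbers $u^\pm(\tau,y)$ are linear combinations of the values of $u(\tau,\cdot)$ at the grid points $v$ and $v\pm\zeta e_i$, which all lie in $[-d,d]^{d'}$. The coefficients depend on $y$ only and are bounded by $2$. Let $\omega(\tau,y)$ be the sum of the widths at $\tau$ of the brackets recorded at these points. For each $y$, we have $\int_I\omega\,d\rho_m\leq(2d'+1)h$.

For each record that occurs, fix one function $u_0$ with this record. Every $u$ with the same record satisfies
$$u_0^--2\omega\leq u\leq u_0^++2\omega\quad\text{on }I\times[-1,1]^{d'}.$$
By \eqref{Gap}, the region between these two bounds has $\nu$-measure at most $Ch$. This proves the claim.

\emph{Conclusion.} The claim gives $\nu^{\otimes k}(\mathcal C_k)\leq e^{CH(h)}(Ch)^k$, hence $\Phi(N\nu)\leq C(H(h)+Nh)$. Take either $h=N^{-2/(d+2)}$ or $h=(m/N^2)^{1/(d+1)}$. If $h\leq1$, then $H(h)\leq Nh$, and $\Phi(N\nu)\leq CNh$. If $h>1$, the same bound follows from $\Phi(N\nu)\leq N\nu(\Omega)$. The two values of $Nh$ are the two terms in $G(N,m)$.
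\end{proof}

\paragraph{Proof of Theorem \ref{Main}: upper bound}

Let $\mu\in\PA_\alpha$ have density $f=\phi^{-(d+\alpha)}$. We first check that $\inf\phi>0$. The function $\phi$ is bounded by some $A$ on some ball $B$. If $\phi(x)=\varepsilon\leq A$, then $\phi\leq2\varepsilon$ on $(1-\varepsilon/A)x+(\varepsilon/A)B$. So $1\geq(\varepsilon/A)^d|B|(2\varepsilon)^{-d-\alpha}$, which bounds $\varepsilon$ from below because $\alpha>0$.

After multiplying $\phi$ by a constant and translating, we may assume that $f$ is proportional to $\phi^{-(d+\alpha)}$, with $\inf\phi=1$ and $\phi(0)\leq2$. For $j\geq0$, let
$$K_j=\{\phi\leq2+2^j\},\qquad L_j=2^{-j}K_j.$$
These convex sets contain $0$, and $L_{j+1}\subseteq L_j$ because $\phi(x/2)\leq1+\phi(x)/2$. They have finite and positive volume, so they are bounded. If $j$ is the first index with $x\in K_j$, then $2^{j-1}\leq\phi(x)\leq3\cdot2^j$. Hence the ratio of $\phi^{-(d+\alpha)}$ to $\sum_j2^{-j(d+\alpha)}\one_{K_j}$ lies between $c$ and $C$ on $\{\phi<\infty\}$. It follows that
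\begin{equation}\label{Mixture}
\mu\leq C\sum_{j\geq0}w_j\,\mu_{K_j},
\end{equation}
where the weights $w_j$ are proportional to $2^{-j\alpha}|L_j|$ and sum to $1$.

For an integer $b\geq0$, let $\mathcal B_b=\{j:2^{-b-1}<w_j\leq2^{-b}\}$, let $m_b$ be its cardinality, and put $\pi_b=m_b2^{-b}$. Since $w_{j+1}\leq2^{-\alpha}w_j$, the set $\mathcal B_b$ consists of at most $2/\alpha$ consecutive integers. Therefore
\begin{equation}\label{Blocks}
\sum_b\pi_b\leq2,\qquad m_b\leq2\min\{2^b,1/\alpha\},\qquad\pi_b\leq2\min\{1,2^{-b}/\alpha\}.
\end{equation}
Let $i$ be the first element of a nonempty $\mathcal B_b$. For $j\in\mathcal B_b$, we have $L_j\subseteq L_i$ and $|L_j|\geq|L_i|/2$. As in \cite{Brunel13}, John's theorem provides an ellipsoid $E\supseteq L_i$ with $|E|\leq d^d|L_i|$. Since $0\in E$, it lies in the centered ellipsoid $E-E$. So there is a linear image $Q'$ of $Q$ with $L_i\subseteq Q'$ and $|Q'|\leq C|L_i|$. Then $\mu_{K_j}\leq C\mu_{2^jQ'}$ for $j\in\mathcal B_b$, and the part of \eqref{Mixture} indexed by $\mathcal B_b$ is dominated by a linear image of $C\pi_b\sigma_{m_b}$. Lemmas \ref{Count} and \ref{Scales} yield
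\begin{equation}\label{Sum}
\Phi(en\mu)\leq C\sum_{b:\,m_b\geq1}G(n\pi_b,m_b).
\end{equation}

Suppose that $\alpha\geq\alpha_n$. By \eqref{Blocks} and the second term in $G$, this sum is at most
$$Cn^{\frac{d-1}{d+1}}\Big(\sum_{2^b\leq1/\alpha}2^{\frac b{d+1}}+\alpha^{-\frac1{d+1}}\sum_{2^b>1/\alpha}(\alpha2^b)^{-\frac{d-1}{d+1}}\Big)\leq Cn^{\frac{d-1}{d+1}}\alpha^{-\frac1{d+1}}=Cnr_n(\alpha).$$

Suppose that $\alpha<\alpha_n$, and let $\ell=\ln(e\alpha_n/\alpha)$. We split \eqref{Sum} into three ranges. The terms with $2^b\leq1/\alpha_n$ contribute, as above, at most $Cn^{(d-1)/(d+1)}\alpha_n^{-1/(d+1)}=Cn^{d/(d+2)}$. By the first term in $G$, those with $2^b>1/\alpha$ contribute at most
$$C\sum_{2^b>1/\alpha}(n2^{-b}/\alpha)^{d/(d+2)}\leq Cn^{d/(d+2)}.$$
At most $2\ell$ indices remain. By H\"older's inequality and $\sum_b\pi_b\leq2$, the sum of $(n\pi_b)^{d/(d+2)}$ over them is at most $C\ell^{2/(d+2)}n^{d/(d+2)}$. Since also $\Phi(en\mu)\leq en$, we get $\Phi(en\mu)\leq Cnr_n(\alpha)$ in this case too. Lemma \ref{Count}(iii) now gives \eqref{Upper}.\qed

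\paragraph{Proof of Theorem \ref{Main}: lower bound}

The example is a power law on a body of revolution which is slightly thinner than a cone. Following \cite{BL}, we exhibit many points that lie in half spaces of mass at most $1/(4n)$.

Write points as $(\xi,\eta)\in\R\times\R^{d-1}$, and put $t=\ln\xi$ and $a=1/(d-1)$. For a smooth function $R$,
\begin{equation}\label{Profile}
\psi(\xi)=\xi R(\ln\xi)\quad\text{satisfies}\quad\xi\psi''(\xi)=R'(t)+R''(t).
\end{equation}
Take $R(t)=t^{-a}$. For $t\geq4$, we have $-\xi\psi''(\xi)\geq\frac a2t^{-a-1}$, so $\psi$ is concave there. Set
$$t_-=\frac4{\max(\alpha,\alpha_n)},\qquad t_+=\frac{4e}\alpha,\qquad\ell=\ln\frac{t_+}{t_-}\geq1,$$
and let $\mu\in\PA_\alpha$ have density proportional to $\xi^{-(d+\alpha)}$ on the convex body
$$K=\{(\xi,\eta):t_-\leq\ln\xi\leq t_+,\ \|\eta\|\leq\psi(\xi)\}.$$
Under $\mu$, the vector $\eta/\psi(\xi)$ is uniform in $B_{d-1}$ and independent of $t$. The density of $t$ is proportional to $e^{-\alpha t}/t$ on $[t_-,t_+]$, so it is at most $C/(\ell t)$.

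For $0<h\leq1/2$, the set $W=\{(\xi,\eta)\in K:\|\eta\|\geq(1-h)\psi(\xi)\}$ has mass $1-(1-h)^{d-1}\geq h$. Fix $(\xi_0,\eta_0)\in W$. Let $t_0=\ln\xi_0$ and $\theta=\eta_0/\|\eta_0\|$, and let $\Lambda$ be the affine function tangent to $\psi$ at $\xi_0$. The half space
$$H=\{(\xi,\eta):\langle\eta,\theta\rangle\geq(1-h)\Lambda(\xi)\}$$
contains $(\xi_0,\eta_0)$. Since $\Lambda\geq\psi$ on $[e^{t_-},e^{t_+}]$, every point of $H\cap K$ satisfies
\begin{equation}\label{Two}
\left\langle\frac\eta{\psi(\xi)},\theta\right\rangle\geq1-h\qquad\text{and}\qquad\Lambda(\xi)-\psi(\xi)\leq2h\,\psi(\xi).
\end{equation}
The first condition defines a cap of height $h$ in $B_{d-1}$, so it has probability at most $Ch^{d/2}$. Since $\Lambda-(1+2h)\psi$ is convex, the second one says that $t$ belongs to an interval $I\subseteq[t_-,t_+]$ containing $t_0$. If $t\in I$ and $|t-t_0|\leq t_0/2$, Taylor's formula gives
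\begin{align*}
2h&\geq\frac1{\psi(\xi)}\int_{\xi_0}^\xi(\xi-w)|\psi''(w)|\,dw\geq\frac a2\,t^a\int_{t_0}^t(1-e^{v-t})v^{-a-1}\,dv\\
&\geq\frac c{t_0}\left(t-t_0-1+e^{t_0-t}\right)\geq\frac c{t_0}\min\left\{|t-t_0|,|t-t_0|^2\right\}.
\end{align*}
Hence $|t-t_0|/t_0\leq C(h+\sqrt{h/t_-})$. If $h$ is less than a small constant, the right side is less than $1/2$. As $I$ is an interval, the bound then holds on all of $I$, and $I$ has probability at most $C(h+\sqrt{h/t_-})/\ell$. The two events in \eqref{Two} are independent, so
\begin{equation}\label{Cap}
\mu(H)\leq\frac C\ell\left(h^{\frac{d+2}2}+t_-^{-1/2}h^{\frac{d+1}2}\right).
\end{equation}

Let $r=r_n(\alpha)$. We check that $r^{(d+2)/2}$ and $t_-^{-1/2}r^{(d+1)/2}$ are both at most $\ell/n$. If $\alpha\geq\alpha_n$, this follows from $r\leq n^{-2/(d+2)}$ and $r^{(d+1)/2}=\alpha^{-1/2}/n$. If $\alpha<\alpha_n$, it follows from $r\leq(\ell/n)^{2/(d+2)}$ and $t_-^{-1/2}\leq n^{-1/(d+2)}$.

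Take $h=2c_1r$, with $c_1$ small enough. Then \eqref{Cap} gives $\mu(H)\leq1/(4n)$. A point of $H$ can belong to $\hat K_n$ only if some $X_i$ lies in $H$. So each point of $W$ belongs to $\hat K_n$ with probability at most $1/4$, and $\E_\mu[\mu(W\cap\hat K_n)]\leq\mu(W)/4$. By Markov's inequality, $M_n\geq\mu(W)/2\geq c_1r$ with probability at least $1/2$.\qed

\section{Failure of universality for $\alpha=0$}

For arbitrary distributions, slow convergence of the missing mass was exhibited by Devroye \cite{Devroye}. The next result shows that convexity of the measure does not prevent it. In all our examples, the density is a multiple of $x_1^{-d}$ on a convex set.

\begin{theorem}\label{Failure}
For every $n\geq1$, $\sup_{\mu\in\PA_0}\E_\mu[M_n]=1$. Moreover, for every positive sequence $\varepsilon_n\to0$, there is a measure $\mu\in\PA_0$ such that $\E_\mu[M_n]\geq\varepsilon_n$ for all large $n$.
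\end{theorem}

\paragraph{Proof of Theorem \ref{Failure}}

We keep the notation $\xi,\eta,t,a$, and put $z=\ln t$. Given a probability vector $(p_i)_{i\geq1}$ and numbers $\lambda_i\in(0,1]$, consider the probability density
$$g(z)=\sum_ip_i\lambda_ie^{-\lambda_i(z-2)},\qquad z\geq2,$$
extended by $0$ for $z<2$. On $[2,\infty)$, it satisfies $0\leq-g'\leq g$ and $g''\leq g$. Let $R(t)=(g(\ln t)/t)^a$ for $t\geq e^2$, and define $\psi$ by \eqref{Profile}. The function $\kappa(z)=a(1-g'(z)/g(z))$ takes values in $[a,2a]$, and $\kappa'\geq-a$. Differentiating,
$$tR'=-\kappa R\leq-aR,\qquad t^2R''=(\kappa^2+\kappa-\kappa')R\leq7aR.$$
Since $t\geq e^2>7$, we get $R'+R''\leq0$, so $\psi$ is concave. Let $\mu$ have density $\xi^{-d}/\beta_{d-1}$ on the convex set $\{\ln\xi\geq e^2,\ \|\eta\|\leq\psi(\xi)\}$. A change of variables shows that $\mu\in\PA_0$, and that if $X=(\xi,\eta)$ has law $\mu$, then $Z=\ln\ln\xi$ has density $g$, while $\eta/\psi(\xi)$ is uniform in $B_{d-1}$ and independent of $Z$.

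Take $X$ independent of the sample, so that $\E_\mu[M_n]=\PP[X\notin\hat K_n]$, and let $V=\|\eta\|/\psi(\xi)$. The half space
$$H=\left\{(\xi',\eta'):\frac{\langle\eta',\eta\rangle}{\|\eta\|^2}\geq\frac12+\frac{\xi'}{2\xi}\right\}$$
contains $X$. If $(\xi',\eta')\in H$ lies in the support of $\mu$, then $\psi(\xi')\geq\|\eta'\|\geq\frac12\|\eta\|\max(1,\xi'/\xi)$. In other words,
$$\psi(\xi')\geq\frac V2\psi(\xi)\qquad\text{and}\qquad R(\ln\xi')\geq\frac V2R(\ln\xi).$$
As functions of $z$, $\ln\psi$ has derivative $t-\kappa\geq a$ and $\ln R$ has derivative $-\kappa\leq-a$. Hence $|\ln\ln\xi'-Z|\leq D$, where $D=a^{-1}\ln(2/V)$. It follows that
\begin{equation}\label{Window}
\PP[X\in\hat K_n\mid X]\leq n\mu(H)\leq n\int_{Z-D}^{Z+D}g(z)\,dz.
\end{equation}
If all the $\lambda_i$ equal $\lambda$, then $g\leq\lambda$ and $\E_\mu[M_n]\geq1-2n\lambda\E[D]$. Here $\E[D]$ is finite and depends on $d$ only. Letting $\lambda\to0$ proves the first statement.

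For the second one, let $D_0=a^{-1}\ln4$ and $z_n=2+(4n+1)D_0$. Since $g$ is a decreasing density on $[2,\infty)$, we have $g(z)\leq1/(z-2)$. So \eqref{Window} is at most $1/2$ when $V\geq1/2$ and $Z\geq z_n$. Choose $\lambda_i=1/z_i$. As $\PP[V\geq1/2]\geq1/2$,
$$\E_\mu[M_n]\geq\frac14\,\PP[Z\geq z_n]\geq\frac1{4e}\sum_{i\geq n}p_i.$$
It remains to choose $(p_i)$ with $\sum_{i\geq n}p_i=\min\{1,4e\sup_{i\geq n}\varepsilon_i\}$ for $n\geq2$.\qed

\section{Extremality of the ball}

Theorems \ref{Main} and \ref{Failure} show that the rate $n^{-2/(d+1)}$ holds on $\PA_\alpha$ exactly when $\alpha>0$. The best constant has a different threshold.

\begin{theorem}\label{Ball}
If $\alpha\geq1$, then for all $n\geq1$,
\begin{equation}\label{Domination}
\sup_{\mu\in\PA_\alpha}\PP_\mu[M_{n+1}>\varepsilon]\leq\PP_{B_d}[M_n>\varepsilon],\quad\forall\varepsilon>0.
\end{equation}
If $0\leq\alpha<1$, there is a measure $\mu\in\PA_\alpha$ with $\lim_n\E_\mu[M_{n+1}]/\E_{B_d}[M_n]>1$, so \eqref{Domination} fails for all large $n$.
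\end{theorem}

Thus any upper bound on the tail of $M_n$ for the ball holds, with the same constants and one more point, for every log-concave distribution. We do not know whether the additional point can be removed. It has no asymptotic effect: since $\mu_{B_d}\in\PA_1$,
\begin{equation}\label{Sandwich}
\E_{B_d}[M_n]\leq\sup_{\mu\in\PA_1}\E_\mu[M_n]\leq\E_{B_d}[M_{n-1}],\quad n\geq2,
\end{equation}
and the two sides are equivalent as $n\to\infty$. Moreover, Bonnet, Kabluchko and Turchi \cite{BKT} proved that $\E_{B_d}[M_n]\to1-e^{-x}$ if $d\to\infty$ and $n=(d/(2x+o(1)))^{d/2}$, for a fixed $x>0$. Then $n-1$ has the same form, and \eqref{Sandwich} yields a sharp version of the threshold of \cite{GTz}.

\begin{corollary}\label{Threshold}
Let $x>0$, $d\to\infty$ and $n=(d/(2x+o(1)))^{d/2}$. Then $\inf_\mu\E_\mu[\mu(\hat K_n)]\to e^{-x}$, where the infimum is taken either over $\PA_1$ or over all distributions with a log-concave density on $\R^d$.
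\end{corollary}

The proof of Theorem \ref{Ball} uses the convex bodies introduced by Ball \cite{Ball} for log-concave functions, and by Bobkov \cite{Bobkov} for convex measures. The following lemma is theirs. We recall the short argument of \cite{CFPP}, which shows where $\alpha=1$ comes from.

\begin{lemma}\label{BallBody}
Let $\mu\in\PA_1$ have density $f=\phi^{-(d+1)}$, with $f(0)>0$. For every closed convex set $A$ containing $0$, the set
$$A^*=\Big\{x\in\R^d:d\int_0^\infty r^{d-1}(f\one_A)(rx)\,dr\geq1\Big\}$$
is convex, and $|A^*|=\mu(A)$.
\end{lemma}

\begin{proof}
Let $\phi_A$ equal $\phi$ on $A$ and $\infty$ elsewhere. With $r=1/w$, the integral becomes $F(x)=\int_0^\infty(w\phi_A(x/w))^{-(d+1)}dw$, and $w\phi_A(x/w)$ is jointly convex in $(x,w)$. By the Borell--Brascamp--Lieb inequality \cite{Borell,BrL}, integrating out one variable from the power $-(d+1)$ of a positive convex function gives the power $-d$ of a convex function. So $F^{-1/d}$ is convex, and $A^*$ is one of its sublevel sets. The volume is computed in polar coordinates.
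\end{proof}

\paragraph{Proof of Theorem \ref{Ball}}

Let $\mu\in\PA_\alpha\subseteq\PA_1$ have density $f$. Condition on $X_{n+1}$ and take this point as the origin. Almost surely, $f(0)>0$. For $r\geq0$ and $\|\theta\|=1$, define
$$T(r\theta)=\Big(d\int_0^rw^{d-1}f(w\theta)\,dw\Big)^{1/d}\theta.$$
On each ray, $\varrho=\|T(r\theta)\|$ satisfies $\varrho^{d-1}d\varrho=r^{d-1}f(r\theta)\,dr$. So $T$ maps $\mu$ to the Lebesgue measure on $K=(\R^d)^*$, which is a convex set of volume one. The points $T(X_1),\ldots,T(X_n)$ are therefore i.i.d.\ and uniform in $K$.

If a closed convex set $A$ contains $0$ and $r\theta$, then it contains the segment between them, so $T(r\theta)\in A^*$. Apply this to $A=\hat K_{n+1}$. By Lemma \ref{BallBody}, $A^*$ contains the convex hull of $T(X_1),\ldots,T(X_n)$, and
$$\mu(\hat K_{n+1})=|A^*|\geq\big|\operatorname{conv}\{T(X_1),\ldots,T(X_n)\}\big|.$$
Hence $\PP_\mu[M_{n+1}>\varepsilon\mid X_{n+1}]\leq\PP_K[M_n>\varepsilon]$. The distributional form of Groemer's inequality \cite{GT,PP} states that $\PP_K[M_n>\varepsilon]\leq\PP_{B_d}[M_n>\varepsilon]$ for every convex body $K$. This proves \eqref{Domination}.

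Now let $0\leq\alpha<1$, $\gamma=d+\alpha$ and $p=(d-1)/(d+1)$. By a theorem of B\"or\"oczky, Fodor and Hug \cite[Theorem 3.1]{BFH}, if $\mu$ is carried by $B_d$ and has a continuous positive density $f$ there, then $n^{2/(d+1)}\E_\mu[M_n]$ converges to a positive dimensional constant times $\int_{\partial B_d}f^p$. Let $\mu\in\PA_\alpha$ have density proportional to $(1+\lambda x_1)^{-\gamma}$ on $B_d$, with $\lambda>0$ small. The mean of $x_1^2$ is $1/d$ on the sphere and $1/(d+2)$ on the ball. Therefore
\begin{align*}
\lim_{n\to\infty}\frac{\E_\mu[M_{n+1}]}{\E_{B_d}[M_n]}&=1+\frac{p\gamma}2\left(\frac{p\gamma+1}d-\frac{\gamma+1}{d+2}\right)\lambda^2+O(\lambda^4)\\
&=1+\frac{p\gamma(1-\alpha)}{d(d+1)(d+2)}\,\lambda^2+O(\lambda^4),
\end{align*}
which exceeds $1$ when $\lambda$ is small enough.\qed

\end{document}
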